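# Constant, linear or exponential: the number of examples needed to identify a function-free answer set program

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-monotonic logic-based learning; Answer Set Programming; Teaching complexity

## Abstract

Law, Russo and Broda showed that context-dependent examples can distinguish any two answer set programs that behave differently in some context. We determine how many such examples are needed to distinguish a program from all of its competitors. We consider function-free programs over a fixed finite vocabulary, with integer constants as the weights and levels of weak constraints. For every background knowledge and target, we prove that the number of examples needed in the worst hypothesis space with $n$ additional rules is $O(1)$, $\Theta(n)$ or $2^{\Theta(n)}$. It is exponential exactly when the weak constraints give the finite classical models infinitely many different scores. Otherwise it is constant or linear, according to whether families of models with no pairwise joint embedding have bounded size. When contexts may use a function symbol, the programs in the constant case are exactly those that one finite task identifies among all programs of this language. Recognising them is $\Sigma^0_2$-complete.

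## 1. Introduction

Inductive Logic Programming (ILP) [5] constructs logic programs from examples and background knowledge. Under the answer set semantics [6], a program may have many answer sets and may prefer some to others, so there are several ways to define an example. The resulting frameworks range from brave and cautious induction [7] and induction of stable models [8] to Context-dependent Learning from Ordered Answer Sets ($ILP^{context}_{LOAS}$) [2,3], which is implemented in the ILASP system [4].

Law, Russo and Broda [1] asked which programs these frameworks can learn when enough examples are available. They proved that $ILP^{context}_{LOAS}$ is the most general of six frameworks, and that it can separate a target from any finite set of inequivalent hypotheses. Their construction uses separate examples for each unwanted hypothesis. A space of $n$ rules contains $2^n$ hypotheses and an unrestricted space contains infinitely many, so two questions remain. How many examples are enough? And which programs can be determined by examples alone, with no restriction on the shape or length of the competing rules?

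In this paper we answer both questions for function-free programs over a finite vocabulary, with integer constants as weights and levels. The answers depend on two properties of the finite classical models of the target together with the background knowledge. The first is the number of *ranks*, that is, of different score vectors that the weak constraints assign to these models. The second is the *width*, the supremum of the sizes of families of models no two of which embed in a common model.

Let $\tau(n)$ be the number of examples needed in the worst hypothesis space obtained by adding $n$ rules to the target. Theorem 1 shows that only the three behaviours in Table 1 occur.

**Table 1.** The three cases. The programs in the last column are given in Examples 1–3.

| Number of ranks | Width | $\tau(n)$ | Example |
|---|---|---|---|
| finite | finite | $O(1)$ | graph colouring |
| finite | infinite | $\Theta(n)$ | Hamiltonian cycle with a named start vertex |
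| infinite | any | $2^{\Theta(n)}$ | minimum vertex cover |

In the first two cases, the examples can be chosen to have total size polynomial in the size of the hypothesis space. This covers every program without weak constraints. By contrast, a single weak constraint that counts an unbounded set makes exponentially many examples necessary, however elaborate their contexts are.

Theorem 2 answers the second question. If contexts may use a function symbol, then a finite task identifies the target among all programs of the language exactly in the first case. Theorem 3 shows that membership of this case is $\Sigma^0_2$-complete. We also show that a small extension of ordering examples removes the condition on ranks from Theorem 2, without increasing the propositional complexity of the framework.

Sections 2 and 3 give the background and the definition of identification. Section 4 proves the trichotomy, and Section 5 treats unrestricted hypothesis spaces. We finish with related work and open questions. The propositions are proved in the appendix.

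## 2. Background

### 2.1. Answer Set Programming

We use the syntax and semantics of [1]. A program is a finite set of normal rules, choice rules, hard constraints and weak constraints. Bodies may contain inequalities. Every rule is *safe*: each of its variables occurs in a positive body atom. An interpretation $A$ is an answer set of $Q$ if it is a classical model of $Q$ and no proper subset of $A$ is a model of the reduct $Q^A$. Weak constraints have no effect on models or answer sets.

A ground instance of a weak constraint $:\sim body.[c@l,t_1,\dots,t_s]$ whose body is true in $A$ contributes the tuple $(c,l,t_1,\dots,t_s)$. The *score* of $A$ at level $l$ is the sum of the weights $c$ of the distinct tuples with that level. Score vectors are compared lexicographically, starting at the highest level, and smaller vectors are preferred.

Throughout, $\sigma$ is a finite vocabulary consisting of predicates and a set $K$ of constants. A *$\sigma$-rule* is a function-free rule whose literals use only these symbols. If it is a weak constraint, its weight and level are integers written in binary. Its terms $t_i$ are variables, members of $K$ or *labels*, which are constants reserved for this purpose and never used in atoms. A *$\sigma$-program* is a finite set of $\sigma$-rules. We ground rules over all ground terms that contain no labels. By safety, this gives the usual answer sets.

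### 2.2. Structures and pairs

A *structure* is a set of ground atoms with predicates in $\sigma$ and arbitrary arguments. We write $A_\sigma$ for the structure formed by such atoms in an interpretation $A$. By a *model* of a $\sigma$-program we mean a structure that satisfies it classically.

The *elements* of a structure $Y$ are the arguments of its atoms that are not in $K$. The *restriction* $Y|D$ consists of the atoms of $Y$ whose arguments all lie in $K\cup D$. We say that $Y$ *embeds* in $Z$ if an injective renaming of elements turns $Y$ into a restriction of $Z$. Such renamings preserve satisfaction and scores.

A *pair* $(X,Y)$ consists of structures $X\subseteq Y$. Following [11,12], we write $(X,Y)\models Q$ if $Y\models Q$ and $X\models Q^Y$. In particular, $(Y,Y)\models Q$ if and only if $Y\models Q$.

**Lemma 1.** *Let $Q$ be a $\sigma$-program with at most $k$ variables in each rule.*

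1. *If $(X,Y)\models Q$, then $(X|D,Y|D)\models Q$ for every $D$.*
2. *If $(X,Y)\not\models Q$, then $(X|D,Y|D)\not\models Q$ for some $D$ with $|D|\le k$.*

**Proof.** By safety, a ground instance violated by $(X|D,Y|D)$ has all its arguments in $K\cup D$. An instance with all its arguments in $K\cup D$ is violated by this pair exactly when it is violated by $(X,Y)$. This proves (1). For (2), let $D$ consist of the elements occurring in a violated instance. □

## 3. The learning framework

### 3.1. Examples

A *context* is a program without weak constraints. It may use predicates and constants outside $\sigma$. Contexts are function-free unless we call them *extended*.

We recall the examples of $ILP^{context}_{LOAS}$ from [1]. A *context-dependent partial interpretation* (CDPI) consists of a context $C$, a set of atoms to be included and a set of atoms to be excluded. Its *witnesses* for a program $Q$ are the answer sets of $Q\cup C$ that meet these two requirements. Given background knowledge $B$, a hypothesis $H'$ *covers* an example under the following conditions, where $Q=B\cup H'$.

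- A *positive example* is a CDPI that must have a witness.
- A *negative example* is a CDPI that must have no witness.
- A *brave ordering* $\langle e_1,e_2,op\rangle$ requires that some witness of $e_1$ and some witness of $e_2$ have score vectors related by $op$.
- A *cautious ordering* $\langle e_1,e_2,op\rangle$ requires this of every witness of $e_1$ and every witness of $e_2$.

Here $op\in\{<,>,\le,\ge,=,\ne\}$, and $e_1$ and $e_2$ must be among the positive examples. An example *refutes* the hypotheses that do not cover it.

To keep scores defined, we allow an extended context $C$ in an ordering only if $A_\sigma$ is finite for every $\sigma$-program $Q$ and every answer set $A$ of $Q\cup C$.

### 3.2. Identification

Fix $\sigma$-programs $B$ and $H$, the background knowledge and the target, and let $P=B\cup H$.

**Definition 1.** A $\sigma$-program $Q$ is *equivalent* to $P$ if, for every context $C$, the programs $P\cup C$ and $Q\cup C$ have the same answer sets and order them in the same way. A hypothesis $H'$ is equivalent to $H$ if $B\cup H'$ is equivalent to $P$.

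By [1, Proposition 18], these are exactly the hypotheses that no task distinguishes from $H$.

**Definition 2.** Let $S\supseteq H$ be a set of $\sigma$-rules. A set $E$ of examples *identifies $H$ in $S$* if the finite hypotheses $H'\subseteq S$ that cover $E$ are exactly those equivalent to $H$. We write $\tau(n)$ for the least $t$ such that, whenever $|S\setminus H|\le n$, some set of at most $t$ examples identifies $H$ in $S$.

Examples of all four kinds are counted. Constants in asymptotic notation, and the polynomials in size bounds, may depend on $\sigma$, $B$ and $H$.

## 4. The number of examples

In this section we prove the results in Table 1. We begin with the two invariants.

**Definition 3.** The *rank* of a finite model of $P$ is its score vector under $P$. Two finite models are *compatible* if both embed in some model of $P$. The *width* $w$ of $P$ is the supremum of the sizes of finite families of pairwise incompatible finite models.

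By Lemma 1, a common model can be restricted to the two embedded copies, so compatibility is decidable. Width 1 is the *joint embedding property* of model theory. A program without weak constraints has at most one rank.

In the following examples, $B$ is empty and $\sigma$ is the vocabulary of the program shown.

**Example 1.** Consider graph colouring.

```
1{red(X), green(X), blue(X)}1 :- node(X).
:- edge(X,Y), red(X), red(Y).
:- edge(X,Y), green(X), green(Y).
:- edge(X,Y), blue(X), blue(Y).
```

The disjoint union of two models is a model, so $w=1$. The same argument gives $w\le1$ whenever $\sigma$ has no constants or nullary predicates and the variables of each rule are connected through its positive body atoms.

**Example 2.** Consider Hamiltonian cycles through the vertex `1`.

```
0{in(X,Y)}1 :- edge(X,Y).
reach(Y) :- in(1,Y).
reach(Y) :- reach(X), in(X,Y).
:- node(X), not reach(X).
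:- in(X,Y), in(X,Z), Y != Z.
```

For each $t\ge 1$ there is a model in which `in` is a cycle of length $t$ through `1`. As `in` is functional in every model, these models are pairwise incompatible. There is one rank, and the width is infinite.

**Example 3.** Consider minimum vertex cover.

```
0{in(X)}1 :- node(X).
:- edge(X,Y), not in(X), not in(Y).
:~ in(X).[1@1,X]
```

The width is 1, but there are infinitely many ranks.

### 4.1. Testing a family of pairs with one example

**Definition 4.** A $\sigma$-program $Q$ *accepts* $(X,Y)$ if $Y\models Q$ and either $X=Y$ or $(X,Y)\not\models Q$.

The standard proof of the characterisation of strong equivalence [11,12] builds a context that tests acceptance of one pair. We let the context choose the pair.

A *generator* is a context $G$ that contains neither a predicate of $\sigma$ nor the new atom `go`. It uses new predicates $x_p$ and $y_p$ for each predicate $p$ of $\sigma$. An answer set $A$ of $G$ describes the structures

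$$X_A=\{p(\bar t)\mid x_p(\bar t)\in A\},\qquad Y_A=\{p(\bar t)\mid y_p(\bar t)\in A\},$$

and we require that $X_A\subseteq Y_A$. Let $\mathcal F$ be the family of pairs described in this way. We write $e(\mathcal F)$ for the CDPI that includes and excludes no atoms, and whose context is $G$ together with the following rules for each $p$. Here `V` is a tuple of variables.

```
p(V) :- x_p(V).
go   :- p(V), not x_p(V).
p(V) :- go, y_p(V).
:- p(V), not y_p(V).
:- y_p(V), not p(V).
```

**Proposition 1.** *For every $\sigma$-program $Q$, the witnesses of $e(\mathcal F)$ are the sets $A\cup Y_A$, with `go` added when $X_A\ne Y_A$, such that $A$ is an answer set of $G$ and $Q$ accepts $(X_A,Y_A)$. This also holds for extended generators.*

We need two sources of generators. A *numeral* is one of the terms $z,s(z),s(s(z)),\dots$, where $z\notin K$.

**Proposition 2.**

1. *Let $\mathcal F$ be a family of pairs with elements among $m$ given constants, recognised by a Boolean circuit of size $c$. Then $\mathcal F$ has a generator of size polynomial in $m$ and $c$.*
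2. *Let $(X_i,Y_i)_{i\in I}$ be pairs whose elements are numerals. If $I\subseteq\mathbb N$ and the relations $a\in X_i$ and $a\in Y_i$ are recursively enumerable, then this family has an extended generator whose only function symbol is $s$.*

Let $k\ge1$ bound the number of variables in a rule of $P$. Fix $k$ constants outside $K$, and let $\mathcal A$ be the finite set of pairs that have their elements among these constants and are accepted by $P$.

**Proposition 3.** *A $\sigma$-program $Q$ is equivalent to $P$ if and only if the following conditions hold.*

- **(C1)** *Every finite pair accepted by $Q$ is accepted by $P$.*
- **(C2)** *$Q$ accepts every pair in $\mathcal A$.*
- **(C3)** *Every finite model of $P$ is a model of $Q$.*
- **(C4)** *$P$ and $Q$ compare any two finite models of $P$ in the same way.*

*Hypotheses equivalent to $H$ cover the same examples as $H$, even with extended contexts.*

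As we will see, (C1) and (C2) always cost a constant number of examples. The width governs the cost of (C3), and the ranks govern the cost of (C4).

### 4.2. Score functions

For a finite set $W$ of weak constraints over $\sigma$ with a common level, let $f_W(Y)$ be the score of the finite structure $Y$. We call $f_W$ a *score function*.

**Proposition 4.** *Integer constants are score functions, and score functions are closed under sums and products. Suppose that $W$ and $W'$ have at most $k_1$ and $k_2$ variables per rule. Then $f_W+f_{W'}$ is defined by $|W|+|W'|$ rules with at most $\max(k_1,k_2)$ variables each, and $f_Wf_{W'}$ is defined by at most $|W||W'|$ rules with at most $k_1+k_2$ variables each.*

The next proposition is the main technical step. It says that a large structure can have a score different from those of all its proper restrictions only if these restrictions have many different scores.

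**Proposition 5.** *Let $W\neq\emptyset$ have at most $\kappa\ge1$ variables per rule, and let $Y$ be a structure with $m$ elements. Let $T$ be a finite set of integers. Suppose that $f_W(Y)\notin T$, and that $f_W(Y|D)\in T$ for every proper subset $D$ of the elements of $Y$. Then*

$$m\le 2\kappa\bigl(1+|T|\,\kappa\lceil\log_2N\rceil\bigr),\qquad\text{where } N=|W|(m+|K|+1)^\kappa .$$

It has one consequence for the upper bounds and one for the lower bounds.

**Corollary 1.** *Let $W$ and $\kappa$ be as above.*

1. *If $f_W$ is non-zero on some finite model of $P$, then it is non-zero on a model whose number of elements is bounded by a fixed polynomial in $\kappa$ and $|W|$.*
2. *If $f_W$ takes infinitely many values on the finite models of $P$, then $\Omega(V^{1/\kappa}/\log V)$ of these values lie in $[-V,V]$. The implied constant may depend on $W$.*

**Proof.** For (1), take a model with a non-zero score and as few elements as possible. Its restrictions are models, so Proposition 5 applies with $T=\{0\}$. Using $\log_2x\le2\sqrt x$ in the resulting inequality gives a polynomial bound on $m$.

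For (2), let $T$ be the set of values in $[-V,V]$, and take a model $Y$ with $|f_W(Y)|>V$ and as few elements as possible. At most $N$ tuples contribute to its score, so $m=\Omega(V^{1/\kappa})$. Proposition 5 gives $|T|=\Omega(m/\log m)$. □

### 4.3. Upper bounds

The following decomposition is an effective form of classical arguments of Erdős and Tarski [16] and Fraïssé [17].

**Proposition 6.** *If $w$ is finite, then the finite models of $P$ are the union of $w$ classes $\mathcal I_1,\dots,\mathcal I_w$ with the following properties.*

1. *Any two members of $\mathcal I_i$ embed in a common member of $\mathcal I_i$.*
2. *There is a recursively enumerable model $Z_i$ of $P$, with numerals as elements, in which every member of $\mathcal I_i$ embeds.*

One positive example can therefore certify any finite collection of models from the same class.

**Proposition 7.** *Suppose that $P$ has a finite number $r$ of ranks, and that $|S\setminus H|\le n$. Then $H$ is identified in $S$ by at most*

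$$\min(n,w)+|\mathcal A|+3r+1$$

*examples, whose total size is polynomial in the size of $S$.*

### 4.4. Lower bounds

Both lower bounds use families of competitors of which a single example can refute very few. In the first, each competitor forbids one member of an incompatible family.

**Proposition 8.** *For each integer $n\le w$ there is a space $S$ with $|S\setminus H|\le n$ in which identifying $H$ takes at least $n/2$ examples, even with extended contexts.*

In the second, each competitor exchanges two adjacent score values and preserves all other comparisons. A cubic polynomial in the score achieves this. Writing its coefficients in binary fits exponentially many competitors into a small space.

**Proposition 9.** *If $P$ has infinitely many ranks, then for each sufficiently large $t$ there is a space $S$ in which identifying $H$ takes $2^{\Omega(t)}$ examples, even with extended contexts. The set $S\setminus H$ consists of $O(t)$ weak constraints, each with a bounded number of literals and terms and a weight of $O(t)$ bits.*

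### 4.5. The trichotomy

**Theorem 1.** *Let $B$ and $H$ be $\sigma$-programs, and let $P=B\cup H$.*

1. *If $P$ has finitely many ranks and finite width, then $\tau(n)=O(1)$.*
2. *If $P$ has finitely many ranks and infinite width, then $\tau(n)=\Theta(n)$.*
3. *If $P$ has infinitely many ranks, then $\tau(n)=2^{\Theta(n)}$.*

*The same bounds hold if extended contexts are allowed. Moreover, $H$ is identified in every finite space $S\supseteq H$ by examples of total size polynomial in the size of $S$ if and only if $P$ has finitely many ranks.*

**Proof.** Parts (1) and (2) follow from Propositions 7 and 8. The lower bound in (3) follows from Proposition 9, since $\tau$ is non-decreasing.

For the upper bound in (3), consider an inequivalent hypothesis. If it fails (C1), (C2) or (C3), it differs from $H$ on the acceptance of a finite pair $\pi$. It is then refuted by $e(\{\pi\})$, labelled positive or negative so that $H$ covers it. Otherwise it fails (C4) on some models $Y$ and $Y'$, and is refuted by a brave ordering of $e(\{(Y,Y)\})$ and $e(\{(Y',Y')\})$ that $H$ covers. Hence $\tau(n)\le3\cdot2^{n+|H|}$.

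The upper bounds use function-free contexts, while the lower bounds allow extended ones. Finally, Proposition 7 gives polynomial size when there are finitely many ranks. When there are infinitely many, the spaces of Proposition 9 have size $O(t^2)$ and need $2^{\Omega(t)}$ examples. □

## 5. Unrestricted hypothesis spaces

We now take the hypothesis space to be the set of all $\sigma$-rules. There is then no bound on the number of rules, literals or variables in a competitor, or on its weights.

If $P$ has arbitrarily large finite models, function-free contexts cannot suffice. The witnesses of a finite task have a bounded number of elements, so a constraint that forbids a larger model goes undetected. We therefore allow extended contexts in this section. The target and its competitors remain function-free.

### 5.1. The programs that a finite task can identify

**Theorem 2.** *For $\sigma$-programs $B$ and $H$, the following are equivalent.*

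1. *Finitely many examples with extended contexts identify $H$ in the space of all $\sigma$-rules.*
2. *This can be done with contexts that use just one function symbol, of arity one.*
3. *$B\cup H$ has finitely many ranks and finite width.*
4. *$\tau(n)=O(1)$.*

**Proof.** Clearly (2) implies (1). A set of examples as in (1) identifies $H$ in every finite space containing $H$, so (1) implies (3) by Propositions 8 and 9. By Theorem 1, (3) and (4) are equivalent.

Assume (3), and let the ranks be $v_1<\dots<v_r$. Among the finite pairs whose elements are numerals, let $\mathcal N$ consist of those that $P$ does not accept. Let $\mathcal R_i$ consist of those of the form $(Y,Y)$, with $Y$ a model of rank $v_i$. These families are decidable. By Propositions 2 and 6, we can form the following examples:

- the negative example $e(\mathcal N)$;
- the positive examples $e(\{\pi\})$, for $\pi\in\mathcal A$;
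- the positive examples $e(\{(Z_i,Z_i)\})$, for $i\le w$;
- the positive examples $e(\mathcal R_i)$, with the cautious orderings $\langle e(\mathcal R_i),e(\mathcal R_i),=\rangle$ for $i\le r$ and $\langle e(\mathcal R_i),e(\mathcal R_{i+1}),<\rangle$ for $i<r$.

By Proposition 1, the contexts in the orderings meet the finiteness requirement of Section 3.1, and $H$ covers all the examples.

Suppose that $H'$ covers them, and let $Q=B\cup H'$. The first two items give (C1) and (C2). The third gives $Z_i\models Q$ for all $i$. Every finite model of $P$ embeds in some $Z_i$, so Lemma 1 gives (C3). Thus $Q$ accepts every pair in every $\mathcal R_i$, and the orderings give (C4). Proposition 3 now proves (2). □

For instance, a finite task determines the colouring program of Example 1 among all programs over its vocabulary. No finite task does this for Example 2 or Example 3.

### 5.2. Recognising these programs

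**Proposition 10.** *Given an index of a recursively enumerable set, one can compute a function-free program of definite rules and hard constraints that has finite width if and only if the set is finite.*

**Theorem 3.** *Given $\sigma$, $B$ and $H$, deciding whether the conditions of Theorem 2 hold is $\Sigma^0_2$-complete. Hardness holds even when $B$ is empty and $H$ consists of definite rules and hard constraints, with inequalities allowed in the constraints.*

**Proof.** Condition (3) says that there is a number $t$ such that every list of $t+1$ finite models contains two of equal rank and two that are compatible. Ranks are computable and compatibility is decidable, so this is a $\Sigma^0_2$ statement. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [15], so Proposition 10 gives hardness. □

### 5.3. Discussion

Section 5.4.1 of [1] argues that one-to-one and one-to-many distinguishability give no reason to extend $ILP^{context}_{LOAS}$. Identification does give a reason. A cautious ordering compares every witness of one example with every witness of another, and the proof of Proposition 9 exploits this independence.

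**Definition 5.** A *linked ordering* is a cautious ordering together with a predicate $\ell\notin\sigma$. Its comparison is required only for pairs of witnesses that contain the same $\ell$-atoms.

A linked ordering can say, for instance, that for every $i$ a solution of size $i$ is preferred to a solution of size $i+1$.

**Proposition 11.** *Suppose that linked orderings are added to the framework.*

1. *Finitely many examples with extended contexts identify $H$ in the space of all $\sigma$-rules if and only if $B\cup H$ has finite width.*
2. *For propositional tasks, verification remains $DP$-complete and satisfiability remains $\Sigma^P_2$-complete.*

## 6. Related work

The closest work is [1]. Its distinguishability results imply the exponential upper bound in Theorem 1. They do not give lower bounds on the number of examples, and they do not say when infinitely many competitors can be excluded by a finite task. For a fixed space, the quantity in Definition 2 is the size of a smallest teaching set in the sense of Goldman and Kearns [9] and Shinohara and Miyano [10].

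Identification by finitely many examples has been studied for several monotonic formalisms. Ten Cate and Dalmau [22], building on work on schema mappings [23], showed that a conjunctive query is uniquely characterisable exactly when it is equivalent to a c-acyclic one. There are related results for description logic concepts [24] and ontologies [25]. In those settings an example is a labelled instance or interpretation. Here it contains a program and can test a whole family of structures, which leads to a different boundary.

The models $Z_i$ play a role similar to that of Armstrong databases [26]: one structure refutes many rules that the target does not entail. Braunfeld [20] proved that the joint embedding property is undecidable, and Bodirsky, Rydval and Schrottenloher [21] proved this for universal Horn sentences. Proposition 10 borrows their idea of forcing a computation to take place between the two structures being embedded, and applies it to finiteness of the width.

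The proof of Proposition 5 combines a random restriction in the style of the switching lemma [18] with the standard bound on polynomial degree by decision tree depth (see [19]).

## 7. Conclusion

We have classified function-free answer set programs, with integer constants as weights and levels, by the number of examples needed to identify them. In the worst hypothesis space this number is constant, linear or exponential, and the ranks and the width determine which. The constant case also describes exactly what a finite task with extended contexts can identify when only the vocabulary is given.

These results concern the exclusion of every inequivalent hypothesis. A learner that prefers short hypotheses, or works in a favourable space, may succeed with fewer examples. We have not treated weights or levels given by variables, and the exponential lower bound uses weights with linearly many bits. It remains open how the classification changes if weights are bounded, and whether finiteness of the number of ranks is decidable.

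## Appendix A. Proofs

### A.1. Proofs from Section 4

**Proof of Proposition 1.** The atoms other than `go` and those with predicates in $\sigma$ form a splitting set. By the splitting set theorem [13], we may choose an answer set $A$ of $G$ and then evaluate the remaining rules. Write $(X,Y)$ for $(X_A,Y_A)$. The remaining program consists of $Q$ and the following:

- the facts $X$;
- the rules $\mathtt{go}\leftarrow a$, for all atoms $a\notin X$ with a predicate in $\sigma$;
- the rules $a\leftarrow\mathtt{go}$, for $a\in Y$;
- constraints that force the $\sigma$-part of an answer set to be $Y$.

If $X=Y$, the only candidate is $Y$. It consists of facts, so it is an answer set exactly when $Y\models Q$.

If $X\ne Y$, the only candidate is $Y\cup\{\mathtt{go}\}$, which is a model exactly when $Y\models Q$. Its only proper subset that is closed under the rules in the first three items is $X$. It is therefore an answer set exactly when $Y\models Q$ and $X\not\models Q^Y$. □

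**Proof of Proposition 2.** For (1), use ground choice rules to guess the polynomially many $x_p$- and $y_p$-atoms. Evaluate the gates of the circuit with acyclic normal rules, and add a constraint that requires the output to be true.

For (2), every recursively enumerable relation on numerals is defined in the least model of a definite program over $z$ and $s$ [14]. The program can be made safe by guarding its variables with a predicate that enumerates the numerals. Treating the finitely many placements of constants from $K$ separately, we obtain predicates `idx`, `xx_p` and `yy_p` that define $i\in I$, $p(\bar t)\in X_i$ and $p(\bar t)\in Y_i$. The following rules then select exactly one index.

```
0{sel(I)}1 :- idx(I).
:- sel(I), sel(J), I != J.
some :- sel(I).
:- not some.
x_p(V) :- sel(I), xx_p(I,V).
y_p(V) :- sel(I), yy_p(I,V).
```

The resulting program has one answer set for each $i\in I$, and it describes $(X_i,Y_i)$. □

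**Proof of Proposition 3.** Suppose that $Q$ is equivalent to $P$. The elements of a finite pair can be renamed to constants. Applying Propositions 1 and 2 to single pairs therefore shows that $P$ and $Q$ accept the same finite pairs, which gives (C1)–(C3). Applying them to $\{(Y,Y),(Y',Y')\}$ gives (C4).

Conversely, assume (C1)–(C4). By (C1), applied to pairs $(Y,Y)$, and (C3), the two programs have the same finite models. We claim that they are satisfied by the same pairs. By Lemma 1 it is enough to consider a finite pair $(X,Y)$. We may assume that $Y$ is a model of both programs and that $X\ne Y$.

If the pair satisfies $P$ but not $Q$, then $Q$ accepts it and $P$ does not, contrary to (C1). If it satisfies $Q$ but not $P$, then by Lemma 1 the same is true of a restriction $(X',Y')$ with at most $k$ elements. Since $Y'\models P$, we have $X'\ne Y'$. Thus $P$ accepts $(X',Y')$ and $Q$ does not. After renaming, this contradicts (C2), and the claim follows.

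Now let $C$ be any context, possibly extended. An interpretation $A$ is an answer set of $Q\cup C$ exactly when $A\models C$, $A_\sigma\models Q$, and no $A'\subsetneq A$ has both $A'\models C^A$ and $(A'_\sigma,A_\sigma)\models Q$. By the claim, $P\cup C$ and $Q\cup C$ have the same answer sets. The scores of an answer set depend only on its $\sigma$-part, which is a model of $P$. So by (C4) all comparisons agree, including comparisons across different contexts. □

**Proof of Proposition 4.** A weak constraint with an empty body defines a constant. For a sum, put both sets on one level, and insert one label at the front of every term list in $W$ and a different label in $W'$. The two sets then contribute disjoint sets of tuples.

For a product, consider each rule of $W$, with body $\beta$, weight $c$ and terms $\bar t$, and each rule of $W'$, with body $\beta'$, weight $c'$ and terms $\bar t'$. Rename their variables apart and form

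$$:\sim \beta,\beta'.\,[cc'@l,\lambda,\bar t,\bar t'],$$

where the label $\lambda$ encodes exactly $c$, $c'$ and the length of $\bar t$. In any structure, the distinct tuples of these rules correspond bijectively to the pairs consisting of a tuple of $W$ and a tuple of $W'$. The weight of each is the product of the two original weights. □

**Proof of Proposition 5.** We may assume that $m\ge1$. Let $h=\lceil\log_2N\rceil$. For a set $Z$ of elements, write $Y-Z$ for the restriction of $Y$ to its other elements.

At most $N$ tuples $\theta$ are contributed in $Y$. A *support* of $\theta$ is the set of elements occurring in a ground instance that contributes $\theta$ in $Y$. Each support has at most $\kappa$ members. By safety, the tuples contributed in $Y-Z$ are exactly the tuples of $Y$ that have a support disjoint from $Z$.

*Step 1: a search tree for each tuple.* For each $\theta$, build a tree whose nodes are sets of elements, with root $\emptyset$. If a node $J$ meets every support of $\theta$, it is a leaf. Otherwise, fix a support $I(J)$ disjoint from $J$, and give $J$ the children $J\cup\{a\}$ for $a\in I(J)$. At depth $h$ there are at most $\kappa^h$ nodes, and each has $h$ members.

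*Step 2: a large set containing no node of depth $h$.* Select each element independently with probability $1/(2\kappa)$. Over all the trees, the expected number of depth-$h$ nodes contained in the selected set is at most

$$N\kappa^h(2\kappa)^{-h}\le1.$$

Remove one element from each such node. For some outcome, this leaves a set $F$ with $|F|\ge m/(2\kappa)-1$ that contains no node of depth $h$.

*Step 3: the score has low degree on $F$.* Represent a set $Z\subseteq F$ by its indicator vector $\zeta\in\{0,1\}^F$. We can decide whether $\theta$ is contributed in $Y-Z$ by walking down its tree. If the current node $J$ meets every support, answer no. Otherwise, inspect the members of $I(J)$. If none is in $Z$, answer yes. If some $a\in I(J)$ is in $Z$, move to $J\cup\{a\}$.

Every node visited is a subset of $Z$, so the answer is correct and the walk never reaches depth $h$. This is a decision tree that reads at most $\kappa h$ coordinates of $\zeta$. Summing the indicator polynomials of its accepting paths expresses its output as a polynomial of degree at most $\kappa h$. Taking the weighted sum over $\theta$, we find that $f_W(Y-Z)$ is also given by a polynomial in $\zeta$ of degree at most $\kappa h$.

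*Step 4: comparing degrees.* The function

$$g(\zeta)=\prod_{v\in T}\bigl(f_W(Y-Z)-v\bigr)$$

has degree at most $|T|\kappa h$. By assumption it is non-zero exactly at $\zeta=0$. Its unique multilinear representation is therefore $g(0)\prod_{a\in F}(1-\zeta_a)$, which has degree $|F|$. Hence $m/(2\kappa)-1\le|T|\kappa h$. □

**Proof of Proposition 6.** Take pairwise incompatible finite models $M_1,\dots,M_w$, and let $\mathcal I_i$ consist of the finite models compatible with $M_i$. These classes are decidable. By the maximality of $w$, they cover all finite models.

Let $Y,Y'\in\mathcal I_i$. Choose a finite model $U$ in which $Y$ and $M_i$ embed, and a finite model $U'$ in which $Y'$ and $M_i$ embed. Both are incompatible with every $M_j$ with $j\ne i$. If they were incompatible with each other, we would have $w+1$ pairwise incompatible models. So they embed in a common finite model, which belongs to $\mathcal I_i$. This proves (1).

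For (2), work with numerals as elements and enumerate $\mathcal I_i$ as $Y_1,Y_2,\dots$. Start with $U_0=M_i$. Given $U_t\in\mathcal I_i$, search for $U_{t+1}\in\mathcal I_i$ in which $Y_{t+1}$ embeds and whose restriction to the elements of $U_t$ is $U_t$. By (1) and renaming, the search succeeds. The union $Z_i=\bigcup_tU_t$ is recursively enumerable, and every $U_t$ is a restriction of it. Every finite restriction of $Z_i$ is a restriction of some $U_t$, so $Z_i$ is a model by Lemma 1. □

**Proof of Proposition 7.** Let $k'\ge k$ be the least such number that bounds the number of variables in each rule of $S$. Let the ranks be $v_1<\dots<v_r$, and fix a finite model $U_i$ of each rank $v_i$. We choose a number $m\ge k'$ that is at least the number of elements of every $U_i$. One further polynomial lower bound on $m$ is imposed below.

Among the pairs with elements in a fixed set of $m$ constants, let $\mathcal N$ consist of those that $P$ does not accept. Let $\mathcal R_i$ consist of those of the form $(Y,Y)$, with $Y$ a model of rank $v_i$. We use four groups of examples.

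1. The negative example $e(\mathcal N)$.
2. The positive examples $e(\{\pi\})$, for $\pi\in\mathcal A$.
3. For each rule $R\in S\setminus H$ that is false in some finite model of $P$, choose such a model $Y_R$ with at most $k'$ elements, using Lemma 1. If $w$ is finite, assign each $Y_R$ to a class $\mathcal I_i$ that contains it. Replace the models assigned to a class by one model in which they all embed, restricted to their copies. In either case we obtain at most $\min(n,w)$ models $Y$, each with at most $nk'$ elements. Add the positive example $e(\{(Y,Y)\})$ for each of them.
4. The positive examples $e(\mathcal R_i)$, with the cautious orderings $\langle e(\mathcal R_i),e(\mathcal R_i),=\rangle$ for $i\le r$ and $\langle e(\mathcal R_i),e(\mathcal R_{i+1}),<\rangle$ for $i<r$.

The number of examples is as stated. By Propositions 1 and 3, they are covered by $H$ and by every equivalent hypothesis. Suppose that $H'\subseteq S$ covers them, and let $Q=B\cup H'$. We check the four conditions.

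*(C1).* Suppose that $Q$ accepts a finite pair $(X,Y)$ and $P$ does not. If $Y\not\models P$, take a restriction $Y'\not\models P$ with at most $k$ elements. Then $Q$ accepts $(Y',Y')$ and $P$ does not. If $Y\models P$, then $(X,Y)$ satisfies $P$ but not $Q$, and so does a restriction $(X',Y')$ with at most $k'$ elements. As $Y'\models Q$, we have $X'\ne Y'$, so $Q$ accepts this pair and $P$ does not. In both cases $Q$ accepts a member of $\mathcal N$, which contradicts group 1.

*(C2).* This is given by group 2.

*(C3).* If a finite model of $P$ is not a model of $Q$, it falsifies some $R\in H'\setminus H$. Then $R$ is false in every structure in which $Y_R$ embeds, which contradicts group 3.

*(C4).* By (C3), $Q$ accepts all pairs in each $\mathcal R_i$. Group 4 then shows that $Q$ strictly prefers $U_i$ to $U_{i+1}$. It also shows that every model of rank $v_i$ with at most $m$ elements has the same scores under $Q$ as $U_i$. It remains to remove the bound on the number of elements.

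Let $f_1,\dots,f_d$ be the score functions of the levels of $P$, and let $g$ be the score function of any level of $Q$. Put

$$\chi_i=\prod_{j\ne i}\ \sum_{l=1}^d(f_l-v_{j,l})^2 .$$

Among the finite models of $P$, this is non-zero exactly on those of rank $v_i$. By Proposition 4, the function $\chi_i\cdot(g-g(U_i))$ is defined by $O(|S|+1)$ weak constraints with $k'+O(1)$ variables each. It vanishes on all models with at most $m$ elements. Take $m$ to be at least the polynomial bound of Corollary 1(1) for these parameters. This bound is independent of $H'$ and of the weights. The function then vanishes on all finite models, which proves (C4).

By Proposition 3, the examples identify $H$. The number $m$ is polynomial in the size of $S$. Since $\sigma$ and $P$ are fixed, membership of $\mathcal N$ and of each $\mathcal R_i$ can be decided in time polynomial in $m$. Proposition 2(1) therefore gives generators of polynomial size for all four groups. □

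**Proof of Proposition 8.** For a finite structure $M$, define a hard constraint $ban(M)$ with one variable for each element of $M$. Its body lists the atoms of $M$ and the negations of all other atoms with a predicate in $\sigma$ and arguments among $K$ and these elements. It also states that the variables differ from each other and from the members of $K$. The constraint is safe, since each element occurs in an atom of $M$. A structure violates it exactly when $M$ embeds in that structure.

Take pairwise incompatible finite models $M_1,\dots,M_n$. Let $H_i=H\cup\{ban(M_i)\}$, and let $S$ be the union of $H$ and these hypotheses. Each $H_i$ fails (C3), and so must be refuted.

Consider an example covered by $H$. Passing from $H$ to $H_i$ leaves scores unchanged, and removes exactly the witnesses $A$ such that $M_i$ embeds in $A_\sigma$. Thus a negative example or a cautious ordering refutes no $H_i$. Each witness is removed for at most one $i$, because $A_\sigma$ is a model of $P$. So a positive example refutes at most one $H_i$, and a brave ordering refutes at most two. □

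**Proof of Proposition 9.** Let $f_1,\dots,f_d$ be the score functions of $P$, from the highest level down. Let $j$ be the least index such that $f_j$ takes infinitely many values on the finite models. Call $(f_1(Y),\dots,f_{j-1}(Y))$ the *prefix* of a finite model $Y$. There are finitely many prefixes.

Put $V=2^t$. By Corollary 1(2), there is a prefix $u$ such that the set

$$T_u=\{f_j(Y)\mid Y\text{ is a finite model with prefix }u\}$$

has $2^{\Omega(t)}$ members in $[-V,V]$. Group these members into $L=2^{\Omega(t)}$ disjoint pairs $a<b$ such that no member of $T_u$ lies strictly between $a$ and $b$.

*The competitors.* Let $\Delta=\sum_{i<j}(f_i-u_i)^2$ and $q_{a,b}(x)=(x-a)(x-b)^2$. Using Proposition 4, form $H_{a,b}$ by adding weak constraints to $H$ on $j+2$ new levels, all above the levels of $P$. From the highest down, their score functions are

$$f_1,\ \dots,\ f_{j-1},\qquad \Delta f_j,\qquad q_{a,b}(f_j),\qquad -f_j .$$

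We claim that $H_{a,b}$ reverses the comparison of two finite models when both have prefix $u$ and their $f_j$-values are $a$ and $b$, and that it changes no other comparison.

Models with different prefixes are compared as before, by the first $j-1$ new levels. Models with the same prefix and the same $f_j$-value tie on all new levels, so the old levels decide. Suppose that the prefixes agree and the $f_j$-values differ. If the prefix is not $u$, then $\Delta$ has the same positive value on both models, and $\Delta f_j$ gives the old comparison. If the prefix is $u$, then $\Delta f_j=0$ on both. The polynomial $q_{a,b}$ is strictly increasing on $(-\infty,a]$ and on $[b,\infty)$, and it vanishes at $a$ and $b$. It therefore preserves every strict comparison in $T_u$ except $a<b$, which becomes a tie. The level $-f_j$ breaks this tie in reverse. This proves the claim.

In particular, each $H_{a,b}$ fails (C4), and so must be refuted.

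*The space.* The coefficients of $q_{a,b}$ have absolute value at most $3V^3$. For $0\le e\le3$ and $0\le i\le3t+2$, take a block of weak constraints defining $2^if_j^{\,e}$ and a block defining $-2^if_j^{\,e}$. Put these blocks on the level used for $q_{a,b}(f_j)$, and give each its own leading label. By binary expansion of the coefficients, every $q_{a,b}(f_j)$ is the score function of a union of blocks. The other new levels do not depend on $a$ and $b$. Thus all $L$ competitors lie in one space with $O(t)$ additional rules, of the form stated.

*Each example covered by $H$ refutes at most one competitor.* The competitors have the same answer sets as $H$ in every context, so positive and negative examples refute none. A brave ordering has a pair of witnesses that satisfies it under $H$, and at most one competitor changes the comparison of that pair. A cautious ordering with $=$ or $\ne$ refutes none, since ties are unchanged.

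By symmetry, it remains to consider a cautious ordering $\langle e_1,e_2,op\rangle$ with $op\in\{<,\le\}$. If it refutes $H_{a,b}$, then $e_1$ has a witness with prefix $u$ and $f_j$-value $a$, and $e_2$ has a witness with prefix $u$ and $f_j$-value $b$. Suppose that it refutes two competitors $H_{a,b}$ and $H_{a',b'}$, named so that $b<a'$. Then $e_1$ has a witness with prefix $u$ and value $a'$. Under $P$, this is strictly worse than the witness of $e_2$ with value $b$, so $H$ does not cover the ordering. This is a contradiction.

Hence at least $L$ examples are needed. □

### A.2. Proofs from Section 5

**Proof of Proposition 10.** From the index, construct a deterministic Turing machine that runs forever, enumerates the set, and spends one step in a special state for each new member. Call the times spent in this state *marked*. Cell 0 of its one-way tape holds a symbol $\#$, which occurs nowhere else. The head starts on cell 1 of an otherwise blank tape and never visits cell 0.

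Let $\gamma(i,j)$ be the content of cell $j$ at time $i$, including the state if the head is there. Write $\iota$ for $\gamma(0,1)$ and $\beta$ for the blank. There is a function $\delta$, computable from the machine, such that

$$\gamma(i+1,j)=\delta\bigl(\gamma(i,j-1),\gamma(i,j),\gamma(i,j+1)\bigr)\qquad(j\ge1).$$

The program has no constants. It has a binary predicate $c_a$ for each cell content $a$, and the following rules.

$$\begin{aligned}
&\leftarrow next(X,X'),\ next(X,X''),\ X'\ne X''\\
&\leftarrow next(X',X),\ next(X'',X),\ X'\ne X''\\
&\leftarrow next(X,X'),\ start(X')\\
c_\#(X,Y)&\leftarrow start(X),\ start(Y)\\
c_\#(X',Y)&\leftarrow next(X,X'),\ c_\#(X,Y)\\
c_\iota(X,Y')&\leftarrow start(X),\ start(Y),\ next(Y,Y')\\
c_\beta(X,Y')&\leftarrow start(X),\ c_a(X,Y),\ next(Y,Y')\qquad(a\in\{\iota,\beta\})\\
c_{\delta(a,b,d)}(X',Y')&\leftarrow next(X,X'),\ next(Y,Y'),\ next(Y',Y''),\\
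&\qquad c_a(X,Y),\ c_b(X,Y'),\ c_d(X,Y'')\qquad(b\ne\#)\\
&\leftarrow end(X),\ c_a(X,Y)\qquad(a\text{ includes the special state})
\end{aligned}$$

A *skeleton* is a finite set of $start$-, $next$- and $end$-atoms that satisfies the first three constraints. Each start element of a skeleton begins a unique maximal path $x_0,\dots,x_\ell$, which we call a *track* of length $\ell$. Distinct tracks are disjoint.

By induction on $i$, the definite rules derive from a skeleton exactly the atoms $c_{\gamma(i,j)}(x_i,y_j)$ such that $x_i$ is at position $i$ of a track, $y_j$ is at position $j$ of a track of length $\ell$, and either $j=0$ or $i+j\le\ell$.

For a marked time $i$, let $\lambda(i)$ be $i$ plus the head position at that time, so that $\lambda(i)>i$. The derived atoms violate the last constraint exactly when the following holds.

$(*)$ For some marked $i$, a track has $end$ at position $i$ and a track has length at least $\lambda(i)$.

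Thus the skeleton of a finite model never satisfies $(*)$. Conversely, a skeleton that does not satisfy $(*)$ becomes a model when the derived atoms are added.

*Infinitely many marked times.* For marked $i$, let $M_i$ be the model derived from one track of length $i$ with $end$ at its last element only. If $i'$ is marked and $i'\ge\lambda(i)$, then $M_i$ and $M_{i'}$ are incompatible by $(*)$. A sufficiently fast-growing sequence of marked times therefore shows that the width is infinite.

*Finitely many marked times.* Let $\Lambda$ bound all the numbers $\lambda(i)$. Define the *type* of a finite model to be the minimum of $\Lambda$ and its greatest track length, or 0 if it has no tracks. We show that any two models $M$ and $M'$ of the same type are compatible, so that the width is at most $\Lambda+1$.

Rename their elements apart. The union of their skeletons does not satisfy $(*)$, because if one model has a track of length at least $\lambda(i)$, then so does the other. Add to $M\cup M'$ all atoms derived from this joint skeleton that have one argument in each model. Both $M$ and $M'$ are restrictions of the resulting structure.

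Consider a rule instance whose body is true in this structure. Its $X$-variables are connected by $next$-atoms, so their values lie in one of the two models. The same holds for its $Y$-variables. If all values lie in the same model, the instance is satisfied there. Otherwise, every $c$-atom in its body is derived from the joint skeleton. For a definite rule, the head is then also derived, and has been added. For the last constraint, this case would imply $(*)$, and so cannot occur. The structure is therefore a model. □

**Proof of Proposition 11.** (1) A linked ordering, like a cautious one, stays covered when witnesses are removed. The proof of Proposition 8 therefore still applies, and finite width is necessary.

For sufficiency, keep the first three groups of examples in the proof of Theorem 2, which enforce (C1)–(C3). For each $op\in\{<,=\}$, effectively index all choices of two finite models $Y_i,Y_i'$ over the numerals whose ranks are related by $op$. Omit $op$ if there are none. The construction in Proposition 2(2) gives generators for $(Y_i,Y_i)_i$ and $(Y'_i,Y'_i)_i$, both of which record the index in the predicate `sel`.

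Add the two resulting positive examples, and the ordering between them with operator $op$, linked by `sel`. By Proposition 1, a hypothesis that satisfies (C3) covers these examples exactly when it satisfies (C4). Proposition 3 completes the proof.

(2) Answer sets of propositional programs can be checked, and their scores compared, in polynomial time. Covering all positive examples and brave orderings is therefore in $NP$. Failing to cover a negative example, a cautious ordering or a linked ordering is also in $NP$, with at most two answer sets as a certificate. Hence verification is in $DP$. Guessing a subset of the hypothesis space puts satisfiability in $\Sigma^P_2$. Both problems are already hard for these classes without linked orderings [1, Theorems 2 and 3]. □
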